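# The Price of a Safety Margin in Bandits with Latent Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz structure lowers the regret of a stochastic bandit, but the Lipschitz constant $L$ is rarely known. A learner that estimates it from earlier tasks must pad the estimate, and so plays with $(1+\varepsilon)L$. We determine how much this margin can raise the optimal coefficient $C$ of $\log T$, for Bernoulli arms embedded in $\mathbb R^D$. (i) The padded coefficient is at most $C/(1-\varepsilon C)$ while $\varepsilon C<1$. Just beyond this threshold, for $D\ge2$, its worst case has order $C^D$. For means bounded away from $0$ and $1$, the threshold has order $C^{-1/2}$ and the power is $D/2$. (ii) With $K\ge4$ arms and $D\ge2$, the worst ratio of the two coefficients is exactly $2(K-2)$ for every $\varepsilon>0$, the same as for discarding the structure. (iii) In every dimension, we find the order of this ratio jointly in $K$, $\varepsilon$ and the range of the means. The lower bounds apply to every uniformly good transfer learner, however much past data it has. We also show that, for means bounded away from $0$ and $1$, the zooming bound is always within a constant factor of $C$ exactly when $D\le2$.

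## I. Introduction

With $K$ unrelated arms, the optimal regret over $T$ rounds is $\log T$ times a sum with one term for each suboptimal arm [3]. If the means are $L$-Lipschitz in a known embedding, this sum is replaced by the value $C(\mu,L)$ of a linear program [2]. That value stays bounded as arms are added, provided the gaps do not shrink.

The gain requires knowing $L$. Park, Shin, Jun and Ok [1] learn it from earlier tasks. Since an underestimate can cause nearly linear regret, they add a margin to their estimate and obtain the coefficient $C(\mu,(1+\varepsilon)L)$. They compare it with the oracle's coefficient by continuity at a fixed task.

Structure matters most when there are many arms, so we ask whether a small margin is cheap *uniformly over tasks and arm sets*. The standard covering bound on $C(\mu,L)$ grows by a factor of at most $(1+\varepsilon)^D$, which suggests that it is.

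We show that the optimal coefficient behaves very differently. An oracle that knows $L$ exactly can rule out a whole sphere of nearly optimal arms by sampling one poor arm at its center, and a tiny margin removes this option (Section II-C). We prove that this example is the worst possible, and that the loss is unbounded even for a linear reward on a regular grid (Section III). Section IV evaluates a planar task on which a 3% margin multiplies the coefficient by about 250.

**Related work.** The program defining $C(\mu,L)$ is due to Magureanu, Combes and Proutiere [2], and specializes the Graves–Lai bound [4], [5]. The continuity statement in [1, Theorem 4] is not uniform over tasks. The minimax rate depends on $L$ only through $L^{D/(D+2)}$ [6], so it does not show the effect studied here.

Regret bounds through packing numbers of near-optimal arms come from the zooming algorithm [7]. Potfer and Perchet [8] give finite-horizon integral versions with lower bounds. We determine how far such packing sums can be from $C(\mu,L)$.

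The closest idea is due to Bachoc, Cesari and Gerchinovitz [9, Section 4]. For noiseless certified optimization, they observe that exact knowledge of $L$ makes a cone easy when $D\ge2$, while their packing lower bound survives when $D=1$. Our extremal task is a finite, noisy version of their cone. Noise moves the critical dimension, and our main contribution is the matching upper bounds over all tasks. The use of a poor arm to learn about good ones also underlies [10] for linear bandits.

## II. Preliminary

### A. Lipschitz bandit model

Arm $i\in[K]$ has Bernoulli rewards with mean $\mu_i$ and a known position $x(i)\in[0,1]^D$. Positions are distinct and the norm is Euclidean. The class $\Phi(L)$ consists of the tasks $\mu$ with $|\mu_i-\mu_j|\le L\|x(i)-x(j)\|$ for all pairs. A task is *tight* if $L$ is its smallest Lipschitz constant.

Let $q=\max_i\mu_i$ and $\Delta_i=q-\mu_i$. The regret is $\mathrm{Reg}_T(\mu)=\sum_i\Delta_i\,\mathbb E[n_T(i)]$, where $n_T(i)$ counts pulls. We assume that $q<1$ and that some arm is suboptimal. Unless stated otherwise, the indices $i,j,l$ range over suboptimal arms.

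All tasks under evaluation have means in $[a,1-a]$, for a parameter $a\in[0,1/4]$. The model of [1] is $a=0$. A positive number divided by zero is $\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $D$.

### B. Optimal regret with known $L$

Write the Bernoulli divergence as
$$F(p,h)=\mathrm{KL}(p\,\|\,p+h)=\int_0^h\frac{t\,dt}{(p+t)(1-p-t)}.\tag{1}$$
The integrand is nondecreasing. Hence $F$ is convex in $h$, and
$$\frac{h^2}{2(p+h)(1-p)}\le F(p,h)\le\frac{h^2}{(p+h)(1-p-h)}.\tag{2}$$

We use rescaled positions $z_i=Lx(i)$, and set
$$d_{ij}=\|z_i-z_j\|,\qquad h_{ij}=(\Delta_i-d_{ij})_+,\qquad k_{ij}=F(\mu_i,h_{ij}).$$
Then
$$C(\mu,L)=\min\Big\{\sum_i\Delta_i\eta_i:\ \eta\ge0,\ \ \sum_i\eta_ik_{ij}\ge1\text{ for all }j\Big\}.\tag{3}$$

An algorithm is *uniformly good* if its regret is at most $T^{o(1)}$ on every task in $\Phi(L)$. Such an algorithm has $\liminf \mathrm{Reg}_T(\mu)/\log T\ge C(\mu,L)$. This bound can be approached arbitrarily closely when the solution of (3) is unique and continuous at $\mu$; see [2] and [1, Theorems 1 and 2].

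Without structure the coefficient is $C(\mu,\infty)=\sum_ju_j$, where
$$u_j=\Delta_j/F(\mu_j,\Delta_j)\ge q(1-q)/\Delta_j.$$

We say that $i$ *informs* $j$ if $h_{ij}>0$. Since $|\Delta_i-\Delta_j|\le d_{ij}$, in that case
$$h_{ij}\le\min\{\Delta_i,\Delta_j\},\qquad\Delta_j<2\Delta_i.\tag{4}$$
In particular, $z_j$ lies within $\Delta_j$ of the sphere $S_i$ with center $z_i$ and radius $\Delta_i$.

### C. Impact of a margin

For $\mu\in\Phi(L)$, write $C=C(\mu,L)$ and $C'=C(\mu,(1+\varepsilon)L)$. Thus $C'$ is the value of (3) with coefficients
$$k'_{ij}=F(\mu_i,h'_{ij}),\qquad h'_{ij}=(\Delta_i-(1+\varepsilon)d_{ij})_+.$$
Our upper bounds hold for all $L>0$. Worst cases are taken at any fixed $L\ge2$, so that the examples fit in the unit cube after translation.

Let $a<q\le1/2$, $r=q-a$ and $0<\delta\le r/2$. A *crater* is the following tight task, in rescaled positions:

- a center arm at the origin, with mean $a$;
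- $n$ rim arms with mean $q-\delta$, on the sphere of radius $r-\delta$ and at least $\delta$ apart;
- a best arm at $(1,0,\dots,0)$, with mean $q$.

Each rim arm informs only itself. Put $u=\delta/F(q-\delta,\delta)$ and $h'=(\delta-\varepsilon(r-\delta))_+$. Eliminating the rim variables gives
$$C'=\min_{\eta_0\ge1/F(a,r)}\Big\{r\eta_0+nu\big(1-\eta_0F(a,h')\big)_+\Big\}.\tag{5}$$
The same formula with $h'=\delta$ gives $C$. Consequently,
$$C\le\frac r{F(a,\delta)},\qquad C'\ge\min\Big\{nu,\frac r{F(a,h')}\Big\}.\tag{6}$$
When $nuF(a,\delta)>r$, the oracle's solution is unique and explores only the center.

A crater is *standard* if $q=1/2$ and $\delta\le1/10$. By (1), (2) and (6), it satisfies
$$r-\delta\ge0.15,\qquad u\ge0.48/\delta,\qquad C\le(a+\delta)/\delta^2.\tag{7}$$
For $D\ge2$, its rim has room for $n\gtrsim\delta^{-(D-1)}$ arms.

## III. Main Results

### A. Scale-free price of a margin

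Let $W(B,\varepsilon)$ be the supremum of $C'$ over all embeddings and tasks with $C\le B$, with any number of arms.

**Theorem 1.** *Let $B\ge1$, $0<\varepsilon\le1$ and $Q=\min\{B,\sqrt{2B/a}\}$.*

*(i) If $\varepsilon Q<1$, then $W(B,\varepsilon)\le B/(1-\varepsilon Q)$.*

*(ii) If $D\ge2$, then $W(B,\varepsilon)\lesssim Q^D$.*

*(iii) If $D\ge2$ and $\varepsilon Q\ge20$, then $W(B,\varepsilon)\asymp Q^D$. For $a=0$, it suffices that $B\ge5$ and $\varepsilon\ge1/(B-1)$.*

The proof is in Section III-D. For $a=0$ the transition is abrupt. A margin of $0.9/B$ costs at most a factor of ten, while a margin of $1/(B-1)$ can turn $B$ into order $B^D$.

### B. Price in terms of the number of arms

Let $\Psi(K,\varepsilon)$ be the supremum of $C'/C$ over all embeddings and tasks with at most $K$ arms.

**Theorem 2.** *For $K\ge4$, every task in $\Phi(L)$ with at most $K$ arms satisfies $C(\mu,\infty)\le2(K-2)\,C(\mu,L)$. If $a=0$ and $D\ge2$, then*
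$$\Psi(K,\varepsilon)=2(K-2)\qquad\text{for every }\varepsilon\in(0,\infty].$$

**Theorem 3.** *Uniformly over $K\ge4$, $0<\varepsilon\le1$ and $0\le a\le1/4$,*
$$\Psi(K,\varepsilon)-1\asymp\begin{cases}\min\{1,\ \varepsilon/a\},&D=1,\\[3pt] K\min\{1,\ \varepsilon/a,\ K^{-1/(D-1)}/a\},&D\ge2.\end{cases}$$

The proofs are in Appendices B and C. For fixed $a>0$ there are three regimes:

- On a line, the relative excess is $\Theta(\varepsilon)$ for any number of arms.
- In the plane it is bounded, but does not vanish uniformly in $K$ as $\varepsilon\to0$.
- For $D\ge3$, any fixed margin can cost a factor of order $K^{(D-2)/(D-1)}$.

An unbounded price does not require a specially designed embedding.

**Proposition 1.** *Let the arms be the grid $\{0,\frac1N,\dots,1\}^D$, with $\mu(x)=a+Lx_1$ and $L=\frac12-a$. For $0<\varepsilon\le1$,*
$$C\lesssim(a+1/N)\,N^{(D+3)/2},\qquad C'\gtrsim\varepsilon^{D-1}N^D.$$

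The proof is in Appendix D. As the grid is refined, $C'/C$ diverges for $D\ge2$ if $a=0$, and for $D\ge4$ if $a>0$.

**Remark 1 (Tasks with slack).** If $\mu\in\Phi((1-s)L)$ with $0<s<1$, and $\varepsilon\le1$, then $C'/C-1\lesssim\varepsilon s^{-D}$ for every $K$ (Appendix C). The expensive tasks are therefore nearly tight. These are also the tasks from which [1] learns $L$.

### C. Consequences for transfer and zooming

In [1], the learner first sees $M$ tasks in $\Phi(L)$ and pulls each arm at least $\tau$ times in each. It is promised that a fraction $\alpha$ of them have smallest Lipschitz constant at least $L-\varepsilon_\alpha$.

Call a transfer learner uniformly good if, for every $L$ and every sequence of past tasks that keeps this promise, its regret on each new task in $\Phi(L)$ is at most $T^{o(1)}$. Here $M$ and $\tau$ may grow with $T$ at any rate.

**Corollary 1.** *Suppose all past tasks equal one tight task. Every uniformly good transfer learner satisfies, for each $\mu\in\Phi(L)$,*
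$$\liminf_{T\to\infty}\mathrm{Reg}_T(\mu)/\log T\ge C(\mu,L+\varepsilon_\alpha).$$
*Hence the lower bounds of Theorems 1–3, with $\varepsilon=\varepsilon_\alpha/L$, hold for its regret.*

With the recommended padding, the guarantee in [1, Theorem 3] is $(1+\lambda)C(\mu,L+3\varepsilon_\alpha)$ for arbitrary $\lambda>0$. For $3\varepsilon_\alpha\le L$, Theorem 3 shows that its worst ratio to the oracle has the best possible order.

However, for $a=0$, $D\ge2$ and $K\ge4$, the best possible ratio is $2(K-2)$. By Theorem 2 it is already achieved by KL-UCB, which attains $C(\mu,\infty)$ [11] and ignores both the past tasks and the embedding.

For $\delta\in2^{\mathbb Z}$, define the *layer* $G_\delta=\{j:\delta\le\Delta_j<2\delta\}$. Let $N_\delta$ be the largest size of a subset of $G_\delta$ whose pairwise distances $d_{ij}$ are at least $\delta$. Up to constants, the coefficient of $\log T$ in the zooming bound [7] is $Z=\sum_\delta N_\delta/\delta$.

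**Corollary 2.** *Fix $a>0$ and let constants also depend on $a$. If $D\le2$, then $Z\asymp C(\mu,L)$ for every task. If $D\ge3$, the worst ratio $Z/C(\mu,L)$ with at most $K$ arms has order $K^{(D-2)/(D-1)}$.*

Both corollaries are proved in Appendix E.

### D. Proof of Theorem 1

Assume $\varepsilon\le1$. Let $\eta$ solve (3), and let $y\ge0$ solve the dual of the padded program, so that
$$\sum_jk'_{ij}y_j\le\Delta_i\quad\text{for all }i,\tag{8}$$
and $\sum_jy_j=C'$. Write $y(J)=\sum_{j\in J}y_j$. Define
$$b(t)=1-q+t,\qquad w_{ij}=\frac{h_{ij}}{(\mu_i+h_{ij})\,b(\Delta_i)},$$
with $w_{ij}=0$ if $h_{ij}=0$. The following three lemmas are proved in Appendix A.

**Lemma 1.** *For all $i,j$:*

*(a) $w_{ij}\le1$. If $a>0$, then $\Delta_iw_{ij}^2\le2k_{ij}/a$ and $k_{ij}\le h_{ij}^2/a$.*

*(b) $k_{ij}-k'_{ij}\le\varepsilon\Delta_iw_{ij}$.*

*(c) If $d_{ij}\le\Delta_i/4$, then $k_{ij}\le5k'_{ij}$. Otherwise $k_{ij}\le4\Delta_jw_{ij}$.*

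**Lemma 2.** *Let $y\ge0$ be any vector satisfying (8).*

*(a) If $J\subseteq G_\delta$ has diameter at most $\delta/4$, then $y(J)\le8q\,b(\delta)/\delta$.*

*(b) Put $R=\Delta_i/\delta$. Arm $i$ informs no arm of $G_\delta$ unless $R>1/2$, and*
$$\sum_{j\in G_\delta}y_jw_{ij}\lesssim\min\{|G_\delta|,R^{D-1}\}\,\min\{R,1/a\}.$$

**Lemma 3.** *Let $U_j$ be the closed ball of radius $2\Delta_j$ about $z_j$, let $\sigma$ be a finite measure on $\mathbb R^D$, and let $\gamma_1,\gamma_2>0$. Suppose every $j\in J$ satisfies $q\,b(\Delta_j)\le\gamma_1$ and $\sigma(U_j)\ge\gamma_2/\Delta_j$. Then $y(J)\lesssim(\gamma_1/\gamma_2)\,\sigma(\mathbb R^D)$.*

**Part (i).** Put $A_j=\sum_i\eta_ik_{ij}\ge1$. Lemma 1(a) and Cauchy–Schwarz give
$$\sum_i\eta_i\Delta_iw_{ij}\le\min\Big\{C,\sqrt{2A_jC/a}\Big\}\le QA_j.$$
By Lemma 1(b), $\sum_i\eta_ik'_{ij}\ge(1-\varepsilon Q)A_j$. Thus $\eta/(1-\varepsilon Q)$ is feasible for the padded program. This argument does not need $B\ge1$.

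**A planar bound.** We next show that
$$C'\lesssim C/a\qquad\text{if }D=2\text{ and }a>0.\tag{9}$$
Adding up the layers separately would lose a logarithm. We instead move each arm's exploration onto its circle.

Let $\sigma$ be the sum over $i$ of $\eta_i$ times arc length on $S_i$. Its total mass is $2\pi C$. If $i$ informs $j$, then $z_j$ is at distance $h_{ij}$ from $S_i$. By (4), $U_j$ contains an arc of $S_i$ of length $2h_{ij}$. Therefore
$$\sigma(U_j)\ge2\sum_i\eta_ih_{ij}\ge\frac2{\Delta_j}\sum_i\eta_ih_{ij}^2\ge\frac{2a}{\Delta_j},$$
where the last step uses Lemma 1(a). Lemma 3 with $\gamma_1=1$ proves (9).

**Part (ii).** For any set $P$ of pairs, Lemma 1(c) and (8) give
$$\sum_{(i,j)\in P}\eta_iy_jk_{ij}\le5C+4\sum_{(i,j)\in P}\eta_i\Delta_jy_jw_{ij}.\tag{10}$$
Take $P=\{(i,j):\Delta_i\le8Q\Delta_j\}$, and note that $Q\ge1$. Outside $P$ we have $d_{ij}\ge\Delta_i-\Delta_j>\Delta_i/4$. Lemma 1 then gives
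$$k_{ij}\le\min\{4\Delta_j,\Delta_j^2/a\}\le\Delta_i\min\Big\{\frac1{2Q},\frac1{64aQ^2}\Big\}\le\frac{\Delta_i}{2B}.$$
These pairs contribute at most $1/2$ to any constraint of (3). Hence $C'\le2\sum_P\eta_iy_jk_{ij}$.

If $(i,j)\in P$ and $j\in G_\delta$, then $R<16Q$ and $\Delta_j<2\Delta_i/R$. By (10) and Lemma 2(b),
$$C'\lesssim C+\sum_i\eta_i\Delta_i\sum_{1/2<R<16Q}R^{D-2}\min\{R,1/a\},$$
where $R$ runs over $\Delta_i2^{\mathbb Z}$.

If $Q=B$, the right side is $\lesssim BQ^{D-1}=Q^D$. Otherwise $Q^2=2B/a$. For $D\ge3$ the right side is then $\lesssim(B/a)Q^{D-2}\lesssim Q^D$, and for $D=2$ we use (9).

**Part (iii).** Take a standard crater with $\delta=2/Q\le\varepsilon/10$ and $n\gtrsim\delta^{-(D-1)}$. By (7), $C\le aQ^2/4+Q/2\le B$ and $h'=0$. Thus $C'\ge nu\gtrsim Q^D$.

For the last claim, take $a=0$ and $\delta=1/(2B)$. Since $F(0,\delta)\ge\delta$, we have $C\le B$. Also $h'=0$ whenever $\varepsilon\ge1/(B-1)$, so $C'\gtrsim B^D$. ∎

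## IV. Numerical Evaluation

**Setup.** We evaluate the closed form (5) for planar craters with $q=1/2$, $\delta=0.01$ and $250$ equally spaced rim arms. The entries are coefficients of $\log T$ to three significant digits, not simulation results.

| Center mean | $\varepsilon=0$ | $0.01$ | $0.02$ | $0.03$ | No structure |
|---|---|---|---|---|---|
| $0$ | 49.7 | 97.8 | 2,500 | 12,500 | 12,500 |
| $0.05$ | 480 | 1,460 | 12,500 | 12,500 | 12,500 |

**Location of the threshold.** In the first row, Theorem 1(i) gives the bound $99.0$ at $\varepsilon=0.01$, close to the true value. The threshold $1/C$ is about $0.0201$. In both rows, a 3% margin removes the whole benefit of the structure.

## V. Conclusion

We have determined the worst-case cost of overestimating a Lipschitz constant, both in terms of the oracle's regret and in terms of the number of arms. The cost vanishes uniformly with the margin only on a line with means bounded away from $0$ and $1$. Our results concern the coefficient of $\log T$, and the constants in the order estimates depend on $D$. It remains open whether a general algorithm can realize the oracle's advantage at moderate horizons, without first sampling every arm.

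## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** We may assume $h=h_{ij}>0$. Write $p=\mu_i$ and drop the other subscripts. Then $1-p=b(\Delta_i)$, $1-p-h=b(d)$ and $h-h'\le\varepsilon d$.

(a) The identity $(p+h)(1-p)-h=p(1-p-h)$ gives $w\le1$. By (2), $hw\le2k$. Also $\Delta_iw/h\le1/a$, and multiplying these gives the second claim. For the third, the denominator in (1) is at least $a(1-a)\ge a/2$.

(b) The integrand in (1) is nondecreasing, so
$$k-k'\le\varepsilon d\,\frac h{(p+h)b(d)}.$$
Now use $d/b(d)\le\Delta_i/b(\Delta_i)$.

(c) If $d>\Delta_i/4$, then $b(d)\ge b(\Delta_i)/4$, and (2) gives $k\le4hw\le4\Delta_jw$. If $d\le\Delta_i/4$, then $\theta=h'/h\ge2/3$ and
$$k'=\theta^2\int_0^h\frac{t\,dt}{(p+\theta t)(1-p-\theta t)}.$$
Here $p+\theta t\le p+t$ and $1-p-\theta t\le(1-p-t)+d\le2(1-p-t)$. Thus $k'\ge2k/9$. ∎

**Lemma 2.** (a) Choose $i\in J$. Every $j\in J$ has $h'_{ij}\ge\Delta_i/2$, so (2) gives $k'_{ij}\ge\Delta_i^2/(8q\,b(\Delta_i))$. Apply (8) and the fact that $b(t)/t$ decreases.

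(b) The first claim follows from (4). The arms of $G_\delta$ informed by $i$ lie within $2\delta$ of a sphere of radius $R\delta$. By comparing volumes, they can be split into $\lesssim\min\{|G_\delta|,R^{D-1}\}$ sets of diameter at most $\delta/4$. By (a), each set contributes at most
$$\frac{8q\,b(\delta)}\delta\cdot\frac{2\delta}{(\mu_i+\delta)b(\Delta_i)}\le\frac{32q}{\mu_i+\delta}.$$
Finally, $q/(\mu_i+\delta)=(\mu_i+\Delta_i)/(\mu_i+\delta)\le\min\{2R,1/a\}$. ∎

**Lemma 3.** We run the Vitali selection from small balls to large ones. Process $J$ in order of nondecreasing gap, and select an arm if its ball is disjoint from those already selected. Each $j\in J$ can then be assigned to a selected arm $l$ with $\Delta_l\le\Delta_j$ and $d_{jl}\le4\Delta_j$.

Arms of $G_\delta$ are assigned to $l$ only if $\delta>\Delta_l/2$, and they lie within $8\delta$ of $z_l$. By Lemma 2(a), their $y$-mass is $\lesssim\gamma_1/\delta$. Summing over $\delta$, the mass assigned to $l$ is
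$$\lesssim\gamma_1/\Delta_l\le(\gamma_1/\gamma_2)\,\sigma(U_l).$$
Sum this over the selected balls, which are disjoint. ∎

## Appendix B. Proof of Theorem 2

Per unit of regret, no arm is more than twice as informative about $j$ as $j$ itself.

**Lemma 4.** *For all $i,j$, we have $k_{ij}\le2\Delta_i/u_j$. If $\zeta=\Delta_j/\Delta_i\le1$, then*
$$k_{ij}\le F(\mu_i,\Delta_j)\le\frac6{3+\zeta}\cdot\frac{\Delta_i}{u_j}.$$

*Proof.* Since $\mathrm{KL}(\cdot\|q)$ is convex and vanishes at $q$, $u_j$ is nonincreasing in $\Delta_j$. If $\Delta_j\ge\Delta_i$, this gives $k_{ij}\le k_{ii}=\Delta_i/u_i\le\Delta_i/u_j$.

Now let $\zeta\le1$, and put
$$g=\mu_j-\mu_i,\qquad\psi(t)=\frac{g+t}{(\mu_j+t)(1-\mu_j-t)}.$$
Because $0\le g\le\mu_j$, the function $\psi$ is nondecreasing. It dominates the integrand of $F(\mu_i,\Delta_j)$, since $t/(\mu_i+t)\le(g+t)/(\mu_j+t)$ and $\mu_i\le\mu_j$. Chebyshev's inequality for two nondecreasing functions gives
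$$\frac{\Delta_j}{u_j}=\int_0^{\Delta_j}\frac t{g+t}\psi(t)\,dt\ \ge\ F(\mu_i,\Delta_j)\cdot\frac1{\Delta_j}\int_0^{\Delta_j}\frac{t\,dt}{g+t}.$$
The last average equals
$$1+\frac{1-\zeta}\zeta\log(1-\zeta)=\sum_{m\ge1}\frac{\zeta^m}{m(m+1)}\ge\frac{\zeta(3+\zeta)}6,$$
where the left side is read as $1$ at $\zeta=1$. Rearranging proves the lemma. ∎

**Upper bound.** Let $j$ have the smallest positive gap, and let $i$ maximize $k_{ij}/\Delta_i$. Constraint $j$ in (3) gives $C\ge\Delta_i/k_{ij}$. With $\zeta=\Delta_j/\Delta_i$, Lemma 4 yields $u_j\le6C/(3+\zeta)$. Convexity gives $k_{ij}\le\zeta F(\mu_i,\Delta_i)$, so $u_i\le\zeta C$.

There are at most $K-2$ suboptimal arms other than $i$, and each has $u_l\le u_j$. Therefore
$$\frac{C(\mu,\infty)}C\le\zeta+\frac{6(K-2)}{3+\zeta}=2(K-2)-\zeta\Big(\frac{2(K-2)}{3+\zeta}-1\Big)\le2(K-2).$$

**Lower bound.** Take a crater with $a=0$ and $n=K-2$ rim arms equally spaced on a circle. For small $\delta$ we have $h'=0$, and (6) gives $C'/C\ge nu\delta/q$. As $\delta\to0$, (1) gives $u\delta\to2q(1-q)$. Hence $\Psi\ge2n(1-q)$. Let $q\to0$. ∎

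## Appendix C. Proof of Theorem 3

Let $\eta$ and $y$ be as in Section III-D. Feasibility of $\eta$, Lemma 1(b) and (8) give
$$C'\le\sum_{i,j}\eta_iy_jk_{ij}\le C+\varepsilon\sum_{i,j}\eta_i\Delta_iy_jw_{ij}.\tag{11}$$

This already proves Remark 1. If $\mu\in\Phi((1-s)L)$ and $i$ informs $j$, then $\Delta_j>s\Delta_i$. Only $R<2/s$ occurs in Lemma 2(b), so $\sum_jy_jw_{ij}\lesssim s^{-D}$.

**Upper bound for $D\ge2$.** Theorem 2 gives $\Psi\le2K$, which settles $a=0$. For $a>0$, summing Lemma 2(b) over layers gives $\sum_jy_jw_{ij}\lesssim K/a$. So $\Psi-1\lesssim K\varepsilon/a$ by (11).

It remains to prove $\Psi\lesssim K^{(D-2)/(D-1)}/a$. For $D=2$ this is (9). For $D\ge3$, apply (10) to all pairs and use Lemma 2(b):
$$C'\lesssim C+\frac1a\sum_i\eta_i\Delta_i\sum_{R>1/2}\min\{K/R,R^{D-2}\}.$$
The inner sum consists of two geometric series meeting at $R=K^{1/(D-1)}$, and is $\lesssim K^{(D-2)/(D-1)}$.

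**Bounded ratio for $D=1$.** Let $J=\{j:\Delta_j\le1-q\}$. Let $\sigma$ put mass $\eta_i\Delta_i$ at each of the two points of $S_i$, so its total mass is $2C$. By Lemma 4,
$$\sigma(U_j)\ge\sum_{i\text{ informs }j}\eta_i\Delta_i\ge\frac{u_j}2\ge\frac{q(1-q)}{2\Delta_j}.$$
Lemma 3 with $\gamma_1=2q(1-q)$ gives $y(J)\lesssim C$.

If $G_\delta$ contains an arm outside $J$, then $b(\delta)<3\delta$. The arms of this layer informed by $i$ lie within $2\delta$ of two points, so their $y$-mass is $\lesssim1$ by Lemma 2(a). Since $w_{ij}\le1$,
$$\sum_{j\notin J}\Delta_jy_jw_{ij}\lesssim\sum_{\delta<2\Delta_i}\delta\lesssim\Delta_i.$$
Applying (10) to the pairs with $j\notin J$ gives $y(J^c)\lesssim C$. Thus $C'\lesssim C$ for every $a\ge0$.

**Small margins for $D=1$.** Let $a>0$. Fix $j$ and a layer $G_\rho$. Let $I$ be the set of arms in $G_\rho$ that inform $j$, and put $H=\sum_{i\in I}\eta_i$. We claim that
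$$H\lesssim\frac{b(\rho)}{a\rho^2}.\tag{12}$$

Let $y^0$ solve the dual of (3). It satisfies (8), since $k'\le k$. Complementary slackness for both programs gives
$$\rho H\le\sum_{i\in I}\eta_i\Delta_i=\sum_ly^0_l\sum_{i\in I}\eta_ik_{il}\le\sum_ly^0_l\min\Big\{1,H\max_{i\in I}k_{il}\Big\}.$$

The intervals $(z_i-\Delta_i,z_i+\Delta_i)$, $i\in I$, all contain $z_j$. Two of them therefore cover their union, and every contributing arm $l$ is informed by one of two fixed arms. Hence only layers with $\delta<4\rho$ contribute. By Lemma 2(a), the contributing arms of such a layer have $y^0$-mass $\lesssim b(\rho)/\delta$.

If $l\in G_\delta$ with $\delta\le\rho/4$, then $d_{il}>\Delta_i/2$ for $i\in I$. Lemma 1(c) gives $k_{il}\le16\delta^2/(a\,b(\rho))$. It follows that
$$\rho H\lesssim\frac{b(\rho)}\rho+\sum_\delta\frac{b(\rho)}\delta\min\Big\{1,\frac{H\delta^2}{a\,b(\rho)}\Big\}\lesssim\frac{b(\rho)}\rho+\sqrt{\frac{H\,b(\rho)}a}.$$
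This proves (12).

Now split the last sum in (11). Pairs with $\Delta_j\ge a\Delta_i$ have $R<2/a$, so by Lemma 2(b) they contribute $\lesssim C/a$. For the other pairs, fix $j$ and use $w_{ij}\le\Delta_j/(a\,b(\Delta_i))$ together with (12):
$$\sum_{i:\,\Delta_i>\Delta_j/a}\eta_i\Delta_iw_{ij}\lesssim\sum_{\rho>\Delta_j/(2a)}\frac{\Delta_j}{a^2\rho}\lesssim\frac1a.$$
These pairs contribute $\lesssim C'/a\lesssim C/a$. Hence $\Psi-1\lesssim\varepsilon/a$.

**Lower bounds.** Convexity gives $F(a,h')\le(h'/\delta)F(a,\delta)$. By (6) and (7), a standard crater satisfies
$$\frac{C'}C\ge\min\Big\{\frac{0.96\,nF(a,\delta)}\delta,\ \frac1{(1-\varepsilon/(8\delta))_+}\Big\}.\tag{13}$$
By (2), the first term is at least $0.48\,n\delta/(a+\delta)$.

*Step 1: $\Psi-1\gtrsim\min\{1,\varepsilon/a\}$ in every dimension.* We use at most four arms on a line.

- If $a=0$, take $n=2$ and $\delta=\varepsilon/10$. Then (13) is at least $1.92$.
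- If $0<a\le1/40$, take $n=2$ and $\delta=4a$. By (1), $F(a,\delta)/\delta\ge1-\frac14\log5>0.59$. So (13) is at least $\min\{1.1,\,1+\varepsilon/(32a)\}$.
- If $a>1/40$, take the tight task with means $\frac14,\frac14,\frac12$ at rescaled positions $0,\frac18,\frac38$. Put $f=F(\frac14,\cdot)$. Symmetry, convexity and the bounds $f(\frac18)\ge\frac1{32}$ and $f(\frac14)\le\frac14$ give
$$\frac{C'}C=\frac{f(\frac14)+f(\frac18)}{f(\frac14)+f(\frac{1-\varepsilon}8)}\ge1+\frac\varepsilon9.$$

This finishes the case $D=1$.

*Step 2: $\Psi-1\gtrsim\min\{1,K\varepsilon/a\}$ for $D\ge2$.* Step 1 covers $a=0$ and $K<32$. Otherwise take $n=K-2$ and $\delta=3a/n\le a/10$. The rim has radius at least $0.225$, so $n$ equally spaced points on a great circle are at least $0.9/n\ge\delta$ apart. Then (13) is at least $\min\{1.3,\,1+n\varepsilon/(24a)\}$.

*Step 3: the full bound for $D\ge2$.* Let $X=K\min\{1,\varepsilon/a,K^{-1/(D-1)}/a\}$. Take $n=K-2$ and $\delta=c\min\{\varepsilon,K^{-1/(D-1)}\}$, where $c=c(D)\le1/10$ is small enough for the rim arms to fit. The second term of (13) is infinite, so $\Psi\ge c'X$ for some $c'=c'(D)>0$.

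If $X\ge2/c'$, then $\Psi-1\ge c'X/2$. Otherwise $X\lesssim\min\{1,K\varepsilon/a\}$, and Step 2 applies. ∎

## Appendix D. Proof of Proposition 1

**Bound on $C$.** Put equal weights on the face $x_1=0$. A suboptimal arm $j$ has first coordinate at most $1-1/N$. There are $\gtrsim N^{(D-1)/2}$ face arms $i$ whose offset $v$ from $j$ in the other coordinates satisfies $\|v\|^2\le1/(2N)$. For each of them,
$$\|x(i)-x(j)\|\le\sqrt{1-\tfrac1{2N}}\le1-\tfrac1{4N}.$$
Thus $h_{ij}\ge1/(16N)$, and (2) gives $k_{ij}\gtrsim N^{-2}/(a+1/N)$. A common weight of order $(a+1/N)N^{2-(D-1)/2}$ is therefore feasible. Multiplying by the $(N+1)^{D-1}$ face arms gives the bound.

**Bound on $C'$.** Let $J$ be the set of arms with $x_1=1-1/N$. Each has $\Delta_j=L/N$ and $u_j\ge N/2$. If $k'_{ij}>0$ for $j\in J$, then $(1+\varepsilon)d_{ij}<\Delta_i\le\Delta_j+d_{ij}$, so $\|x(i)-x(j)\|<1/(\varepsilon N)$. For a given $i$, at most $(3/\varepsilon)^{D-1}$ arms of $J$ satisfy this.

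By Lemma 4, the vector with $y_j=\frac12(\varepsilon/3)^{D-1}u_j$ on $J$, and zero elsewhere, satisfies (8). Its total is $\gtrsim\varepsilon^{D-1}N^D$. ∎

## Appendix E. Proofs of Corollaries 1 and 2

**Corollary 1.** The past tasks also keep the promise for $L'=L+\varepsilon_\alpha$. The learner therefore has regret at most $T^{o(1)}$ on every new task in $\Phi(L')$. Its policy may depend on $T$, so we include the usual change of measure.

Fix a suboptimal $j$ and a small $\xi>0$. For every arm $i$, put
$$\nu_i=\max\{\mu_i,\ q+\xi-L'\|x(i)-x(j)\|\}.$$
Then $\nu\in\Phi(L')$, its unique best arm is $j$, and it agrees with $\mu$ on the best arms of $\mu$.

Let $E=\{n_T(j)>T/2\}$. Both $\mathbb P_\mu(E)$ and $\mathbb P_\nu(E^c)$ are at most $T^{-1+o(1)}$. By the Bretagnolle–Huber inequality [12, Theorem 14.2], their sum is at least $\frac12\exp(-\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu))$. The past data have the same law in both cases, so the chain rule gives
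$$\sum_i\mathbb E_\mu[n_T(i)]\,\mathrm{KL}(\mu_i\|\nu_i)\ge(1-o(1))\log T.$$

If the lower limit of $\mathrm{Reg}_T/\log T$ is finite, take a subsequence attaining it along which every $\mathbb E_\mu[n_T(i)]/\log T$ converges. Letting $\xi\to0$ for each $j$ shows that the limit is feasible for (3) at $L'$.

Finally, all examples used in Theorems 1–3 are tight, so each can also serve as the past task. ∎

**Corollary 2.** Take $\varepsilon=1$. The layer $G_\delta$ is covered by $N_\delta$ balls of radius $\delta$. Lemma 2(a) gives $y(G_\delta)\lesssim N_\delta/\delta$, so $C(\mu,2L)\lesssim Z$.

Conversely, fix a largest packing in each layer. If $k'_{ij}>0$, then $d_{ij}<\Delta_i/2$ and $\Delta_i/2<\Delta_j<3\Delta_i/2$. For a given $i$, this holds for $\lesssim1$ packing points, and each has $k'_{ij}\le\Delta_j^2/a$. For a small $c=c(D)$, the vector with $y_j=ca/\Delta_j$ on the packing points therefore satisfies (8).

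Thus $aZ\lesssim C(\mu,2L)\lesssim Z$. Both claims now follow from $C(\mu,L)\le C(\mu,2L)$ and Theorem 3. ∎
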